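# Rarely Overriding the Clinician: Minimax-Optimal Set-Valued Policies with One Number of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A near-optimal set-valued policy (SVP) guarantees that a clinician who stays within its recommended sets loses at most a fraction $\zeta$ of the optimal value. We ask the converse: how often must such a policy exclude the choice of a clinician who, unaided, loses at most a fraction $\eta\le\zeta$? For stationary SVPs the answer can be "always" once the horizon exceeds about $\zeta/\eta$. We give a model-free SVP that stores one number and is $\zeta$-optimal in every finite MDP with non-negative rewards. It overrides any such clinician with probability at most
$$(1+\Lambda)\left(\frac{1-\zeta}{1-\eta}\right)^{(1-\eta)/\eta},$$
where $\Lambda=\log(\max V^*/\min V^*)$. For $\eta\le1/3$ and $\zeta\le1/2$, we prove that this bound, capped at one, is optimal up to a universal constant. The lower bound holds even for randomized SVPs with unlimited memory that know the model.

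## 1. Introduction

Reinforcement learning (RL) in healthcare optimizes a reward, such as survival, that omits much of what clinicians and patients care about. Tang et al. (2020) therefore propose recommending a set of actions at each step. Their sets are near-optimal in the worst case: from every state, any way of choosing from them retains a fraction $1-\zeta$ of the optimal value.

This guarantee runs in one direction. Everything the system permits is near-optimal, but near-optimal care need not be permitted. Consider a clinician who occasionally chooses a gentler treatment, for reasons the system cannot observe, and whose care is always within a fraction $\eta$ of optimal. If her choice is missing from the recommended set, the system has raised a false alarm. We call this an *override*, and ask how rare overrides can be made without weakening the worst-case guarantee.

The difficulty is that near-optimality constrains expectations over possible futures, whereas the system sees one trajectory. A near-optimal clinician may deviate at every step for an unusual patient, and on that trajectory she looks like a clinician who always deviates. Our contributions are:

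- we construct an SVP that needs only $Q^*$ and one stored number, and is $\zeta$-optimal whether or not the MDP has cycles (Theorem 1),
- we bound its override probability independently of the horizon and the numbers of states and actions (Theorem 2),
- we prove a matching lower bound, which shows that the factor $1+\Lambda$ is unavoidable (Theorem 3), and
- we show that a horizon-free guarantee requires both memory and a positive override probability (Proposition 1).

For small margins, these results say that override probability $\delta$ costs a margin
$$\zeta\approx\eta\,\big[\log(1/\delta)+\log(1+\Lambda)+O(1)\big],$$
with leading constant exactly one. Stationary SVPs need $\zeta\approx\eta H$ at horizon $H$.

## 2. Background

We consider finite MDPs with expected rewards $r(s,a)\ge0$. We interpret the discount $\gamma$ as a probability $1-\gamma$ that the episode ends after each step, so returns are plain sums. We allow $\gamma=1$ if every policy terminates almost surely. States with $V^*(s)=0$ are treated as terminal, since no later choice affects the return.

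Let $H\le\infty$ be the largest number of decisions in an episode. Define the *spread* of the MDP, over non-terminal states, as
$$\Lambda=\log\frac{\max_sV^*(s)}{\min_sV^*(s)}.$$

A *clinician* is any rule for choosing actions, possibly using the history, randomness and private information. Let $\mathcal F_t$ contain everything known up to and including the choice of $a_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the next state is drawn from the MDP. We write
$$r_t=r(s_t,a_t),\qquad V_t=V^*(s_t),\qquad Q_t=Q^*(s_t,a_t),\qquad \Delta_t=V_t-Q_t,$$
all set to zero after the episode ends. The Bellman equation is then $Q_t=r_t+\mathbb E_tV_{t+1}$.

### 2.1 Set-Valued Policies with Memory

**Definition 1.** An SVP $\pi$ maps each history $h$ to a non-empty set of actions $\pi(h)$. A history lists the past states, sets and actions, and the current state $s$. A *randomized* SVP draws its set from a distribution depending on $h$. A *stationary* SVP is a deterministic function of $s$ alone.

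The value $V^\pi(h)$ is the infimum of the expected remaining return over clinicians who always choose from the offered sets. The SVP is *$\zeta$-optimal* if
$$V^\pi(h)\ge(1-\zeta)V^*(s)$$
at every history that can occur when it is followed.

For stationary SVPs, this is the definition of Fard & Pineau (2011) and Tang et al. (2020). The former maximize the number of recommended actions by mixed-integer programming. The latter learn a near-greedy SVP, which is guaranteed to exist in directed acyclic graphs (DAGs) but may not exist otherwise. Dräger et al. (2015) minimize penalties for excluded actions, and Song & Marrero (2026) maximize the number of actions under model uncertainty.

The closest work to our question is that of Heck et al. (2026), who study shields for a probabilistic safety constraint at the initial state. They prove that, in general, no shield both enforces the constraint and leaves every safe policy untouched. They then construct history-dependent shields with weaker, qualitative guarantees. We are not aware of an earlier minimax bound on the probability of interfering with an unknown near-optimal policy.

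### 2.2 Near-Optimal Clinicians and Overrides

By the Bellman equation, a clinician's remaining regret satisfies
$$Y_t:=V_t-\mathbb E_t\sum_{k\ge t}r_k=\mathbb E_t\sum_{k\ge t}\Delta_k,
\qquad Y_t=\Delta_t+\mathbb E_tY_{t+1}.\tag{1}$$

**Definition 2.** A clinician is *$\eta$-optimal* if $Y_t\le\eta V_t$ almost surely for all $t$. An SVP *overrides* her if $a_t\notin\pi(h_t)$ at some step of the episode.

Every deterministic stationary policy $\sigma$ with $V^\sigma\ge(1-\eta)V^*$ is an $\eta$-optimal clinician. So is anyone who follows a deterministic $\eta$-optimal SVP.

*Remark.* It matters that near-optimality holds at every decision. A clinician who is near-optimal only on average could, with probability close to $\eta/\zeta$, choose an action that loses slightly more than a fraction $\zeta$. Every deterministic $\zeta$-optimal SVP excludes that action.

When $V^*$ is constant, one should expect exponentially rare overrides. A uniform bound on $Y_t$ gives $\sum_t\Delta_t$ an exponential tail, by the classical argument of Khas'minskii (1959). The multiplicative margin is harder because the permitted loss changes with the patient's state.

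## 3. Methods

Fix $0<\eta\le\zeta<1$, and put
$$p=\frac{1-\eta}{\eta},\qquad \delta_0=\left(\frac{1-\zeta}{1-\eta}\right)^{p}.$$
Since $(1-\eta)^p=(1+1/p)^{-p}\ge1/e$, we have $(1-\zeta)^p\le\delta_0\le e(1-\zeta)^p$.

### 3.1 Constructing the SVP

At each step we promise a return $w\ge(1-\zeta)V^*(s)$ and offer every action with $Q^*(s,a)\ge w$. Carrying a promise forward is a familiar device in dynamic contracts (Spear & Srivastava, 1987), aspiration-based planning (Dima et al., 2024) and probabilistic shielding (Hamel-De le Court et al., 2025). Our task is to decide how the promise should respond to the next state.

Two simple choices illustrate the problem. If the slack $V^*-w$ is carried over unchanged, a large rise in $V^*$ leaves too little of it. If the slack is rescaled in proportion to $V^*$, its relative size never recovers, so a clinician who forgoes a small fraction of every reward eventually exhausts it.

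We instead move the promise along a convex curve. For $b>0$, let
$$\varphi_b(v)=\begin{cases}(1-\eta)\,v\,(\eta v/b)^{1/p},&0\le v\le b/\eta,\\ v-b,&v\ge b/\eta,\end{cases}$$
and let $\varphi_0(v)=v$. For $0<w\le v$, exactly one of these curves passes through $(v,w)$. Its index is
$$B(v,w)=\begin{cases}\eta v\,\big((1-\eta)v/w\big)^{p},&w\le(1-\eta)v,\\ v-w,&w\ge(1-\eta)v.\end{cases}$$
In particular,
$$B\big(v,(1-\zeta)v\big)=\eta v/\delta_0.\tag{2}$$

> **Algorithm 1: Ratchet SVP**
>
> **Input:** $Q^*$ and margins $\eta\le\zeta$. Initialize $b_{-1}^+=\infty$.
>
> **For** each step $t=0,1,\dots$ of the episode:
>
> 1. Set $b_t=\min\{b_{t-1}^+,\ \eta V^*(s_t)/\delta_0\}$.
> 2. Set $w_t=\varphi_{b_t}(V^*(s_t))$.
> 3. Offer $\pi(h_t)=\{a:Q^*(s_t,a)\ge w_t\}$.
> 4. Observe the chosen $a_t\in\pi(h_t)$ and store $b_t^+=B(Q^*(s_t,a_t),w_t)$.

Line 1 changes the curve only when the near-optimality constraint binds, much as wages change only when a participation constraint binds in Thomas & Worrall (1988).

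*Remark.* Put $z_t=\log\big(\eta V_t/(\delta_0b_t)\big)$. Whenever $w_t\le(1-\eta)Q_t$, the update becomes
$$z_{t+1}=\max\Big\{0,\ z_t+\frac1\eta\log\frac{V_t}{Q_t}+\log\frac{V_{t+1}}{V_t}\Big\}.$$
This is a cumulative-sum statistic in the sense of Page (1954). Suboptimal choices raise it, and a fall in the value at stake lowers it.

### 3.2 Theoretical Analysis

We use two properties of the curves. The first gives near-optimality, and the second controls overrides.

**Lemma 1.**

(a) *Each $\varphi_b$ is convex, non-decreasing and 1-Lipschitz, with $\varphi_b(0)=0$. The value $\varphi_b(v)$ is non-increasing in $b$, and $B(v,w)$ is increasing in $v$.*

(b) *Let $v>0$ and $w=\varphi_b(v)$. If $0\le\Delta\le y\le\eta v$ and $y<b$, then $v-\Delta>w$ and*
$$\frac{y-\Delta}{B(v-\Delta,w)}\le\frac yb.$$

*Proof.* The two branches of each function agree where they meet. For $b>0$, differentiation gives
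$$\varphi_b'(v)=\min\{1,(\eta v/b)^{1/p}\},\qquad
\partial_vB(v,w)=\max\big\{1,\big((1-\eta)v/w\big)^p\big\}.$$
This proves (a), and shows that $B$ is convex in $v$.

For (b), if $b\le\eta v$ then $v-w=b>y$. Otherwise $v-w>\eta v\ge y$. In both cases $v-\Delta>w$, so the denominator is positive. The inequality is trivial for $y=0$. For $y>0$, the derivative of $B$ at $(v,w)$ equals $b/\min\{b,\eta v\}\le b/y$. By convexity,
$$B(v-\Delta,w)\ge b-\Delta b/y=b(y-\Delta)/y.\qquad\square$$

**Theorem 1.** *The ratchet SVP offers every optimal action and is $\zeta$-optimal.*

*Proof.* Line 1, Eqn. (2) and Lemma 1(a) give
$$(1-\zeta)V_t\le w_t\le V_t,$$
so optimal actions are offered. Set $w_t=0$ after the episode ends. For any offered action, write $\varphi=\varphi_{b_t^+}$. Line 4 gives $\varphi(Q_t)=w_t$, and line 1 gives $w_{t+1}\ge\varphi(V_{t+1})$. Hence
$$r_t+\mathbb E_tw_{t+1}\ \ge\ r_t+\varphi(\mathbb E_tV_{t+1})\ \ge\ \varphi(r_t+\mathbb E_tV_{t+1})\ =\ w_t.\tag{3}$$
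The first inequality is Jensen's. The second uses $r_t\ge0$ and the Lipschitz bound.

The promises are bounded and the episode ends almost surely. Summing (3) therefore gives $\mathbb E_t\sum_{k\ge t}r_k\ge w_t\ge(1-\zeta)V_t$ for every clinician who follows the SVP. $\square$

**Theorem 2.** *From any initial state, the ratchet SVP overrides any $\eta$-optimal clinician with probability at most*
$$\delta_0\min\{H,\ 1+\Lambda\}.$$

*Proof.* We compare the clinician's remaining regret, which the algorithm does not know, with the stored number. Let $\tau$ be the first step of the episode at which $Y_t\ge b_t$, or $\infty$ if there is none.

At a step $t<\tau$, Lemma 1(b) applies with $(v,\Delta,y,b)=(V_t,\Delta_t,Y_t,b_t)$. It shows that $a_t$ is offered and that $b_t^+>0$. Thus an override requires $\tau<\infty$, and $b_t$ is defined and positive up to and including step $\tau$.

Let $\Phi_t=Y_t/b_t$, with $\Phi_t=0$ after the episode ends. Then $\Phi_0\le\delta_0$, and $\Phi_\tau\ge1$ when $\tau<\infty$. We bound the change in $\Phi$ at a step $t<\tau$ in two parts.

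*The action and transition.* By Eqn. (1) and Lemma 1(b),
$$\mathbb E_t\frac{Y_{t+1}}{b_t^+}=\frac{Y_t-\Delta_t}{b_t^+}\le\Phi_t.\tag{4}$$

*The ratchet.* Let $m_t$ be the smallest value of $V^*$ among the non-terminal states visited up to time $t$. Neither line 1 nor line 4 increases the stored number, so $b_t^+\le\eta m_t/\delta_0$. We claim that
$$\Phi_{t+1}-\frac{Y_{t+1}}{b_t^+}\le\delta_0\Big(1-\frac{m_{t+1}}{m_t}\Big).\tag{5}$$
The left side is zero if the episode ends or $b_{t+1}=b_t^+$. Otherwise $b_{t+1}=\eta V_{t+1}/\delta_0<b_t^+$, which implies
$$m_{t+1}=V_{t+1},\qquad \Phi_{t+1}\le\delta_0,\qquad b_{t+1}/b_t^+\ge m_{t+1}/m_t.$$
The left side of (5) equals $\Phi_{t+1}(1-b_{t+1}/b_t^+)$, so the claim follows.

Combining (4) and (5), for every $n$,
$$\Pr(\tau\le n)\le\mathbb E\,\Phi_{\min(n,\tau)}\le\delta_0\Big[1+\mathbb E\sum_t\Big(1-\frac{m_{t+1}}{m_t}\Big)\Big].$$
The sum has at most $H-1$ non-zero terms, each at most one. It is also at most $\sum_t\log(m_t/m_{t+1})\le\Lambda$. Let $n\to\infty$. $\square$

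The proof shows that $\Lambda$ can be replaced by $\mathbb E\log(V_0/\min_tm_t)$, so rarely visited states of low value cost little.

**Corollary 1.** *Let $\pi'$ be any deterministic $\eta$-optimal SVP, and let a clinician follow it. With probability at least $1-\delta_0\min\{H,1+\Lambda\}$, the ratchet SVP's set contains the set of $\pi'$ at every step of the episode.*

*Proof.* Modify the clinician so that, the first time the inclusion fails, she picks an action offered only by $\pi'$, and follows $\pi'$ afterwards. She still follows $\pi'$, so she is $\eta$-optimal. Apply Theorem 2. $\square$

This applies to the largest stationary $\eta$-optimal SVP, and to the near-greedy SVP with margin $\eta$ when it exists. Neither has to be computed.

*Remark.* The algorithm is model-free because $Q^*$ can be learned by ordinary Q-learning (Watkins & Dayan, 1992). Appendix B shows that both theorems are stable under estimation error.

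*Remark.* If discounting only weights rewards and does not end the episode, multiply $r_t$, $V_t$ and $Q^*(s_t,\cdot)$ by $\gamma^t$ throughout. The same proofs give $\zeta$-optimality, and bound the probability of an override in the first $n$ steps by $\delta_0\big(1+\Lambda+n\log(1/\gamma)\big)$.

## 4. Lower Bounds and Comparisons

### 4.1 Environments

We use two DAGs with parameters $\beta\in(0,1)$ and $T,M\ge1$. There are two actions, *best* and *alt*. After each action, a uniform signal $\xi_t\in\{0,\dots,M-1\}$ is drawn. The state at level $t\le T$ is $(\xi_0,\dots,\xi_{t-1})$. Signals do not affect rewards, and episodes start at level $0$.

**Forfeit.** At level $t<T$, *best* pays $(1-\beta)\beta^t$ and *alt* pays nothing. At level $T$, both pay $\beta^T$ and the episode ends. Thus $V^*=\beta^t$ at level $t$, and the spread is $T\log(1/\beta)$.

**Hazard.** The only reward is $1$, paid on reaching the terminal level $T$. The action *best* always advances one level. The action *alt* advances with probability $\beta$ and otherwise ends the episode. Thus $V^*\equiv1$, the spread is zero, and $H=T$.

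### 4.2 Results

**Can any SVP override less often?** In the worst case over MDPs, only by a constant factor. The proof is in Appendix A.

**Theorem 3.** *Let $0<\eta\le1/3$, $\eta\le\zeta\le1/2$ and $\Lambda\ge0$, and put $x=(1+\Lambda)\delta_0$. There is a two-action DAG of spread at most $\Lambda$ on which every $\zeta$-optimal SVP, even a randomized one with unlimited memory, overrides some deterministic stationary $\eta$-optimal policy with probability at least $x/(45+x)$.*

In this range, Theorems 1–3 determine the minimax override probability:
$$\frac{x}{45+x}\ \le\ \sup_{\substack{\text{MDPs of}\\ \text{spread}\le\Lambda}}\ \ \inf_{\substack{\zeta\text{-optimal}\\ \text{SVPs}}}\ \ \sup_{\substack{\eta\text{-optimal}\\ \text{clinicians}}}\Pr(\text{override})\ \le\ \min\{1,x\}.$$
For a target probability $\delta\le1/2$, it is therefore sufficient that
$$\log\frac{1-\eta}{1-\zeta}\ \ge\ \frac{\eta}{1-\eta}\,\log\frac{1+\Lambda}{\delta}.$$
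The same inequality with $90\delta$ in place of $\delta$ is necessary.

For fixed margins, the lower bound tends to one as $\Lambda\to\infty$. No non-trivial guarantee can depend on the margins alone, although the required margin grows only doubly logarithmically in $\max V^*/\min V^*$.

**Could we drop the memory, or avoid overrides altogether?** Either requirement brings back the horizon. Part (c) below is a quantitative counterpart of the impossibility theorem of Heck et al. (2026), and uses their idea of combining policies along different histories.

**Proposition 1.** *Let $H<\infty$ and $\zeta_H=1-(1-\eta)^H$.*

(a) *The stationary SVP $\{a:Q^*(s,a)\ge(1-\eta)V^*(s)\}$ is $\zeta_H$-optimal and never overrides an $\eta$-optimal clinician.*

(b) *If $\zeta<\zeta_H$, there is an MDP with horizon $H$ and spread zero on which every stationary $\zeta$-optimal SVP overrides some $\eta$-optimal policy with probability one.*

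(c) *If $\zeta<\zeta_H$, there is an MDP with horizon $H$ and spread zero on which every $\zeta$-optimal SVP overrides some $\eta$-optimal policy with positive probability.*

*Proof.* (a) There is no override because $\Delta_t\le Y_t\le\eta V_t$. With at most $k$ decisions left, induction shows that the expected return from any offered action is at least
$$r_t+(1-\eta)^{k-1}\mathbb E_tV_{t+1}\ge(1-\eta)^{k-1}Q_t\ge(1-\eta)^kV_t.$$

(b) Take Hazard with $M=1$, $T=H$ and $\beta=1-\eta$. Since $\beta^H<1-\zeta$, the SVP omits *alt* at some level. The policy that plays *alt* only at that level is $\eta$-optimal and is always overridden.

(c) Take Hazard with $T=H$ and $1-\beta=\eta(1-1/M)$, where $M$ is large enough that $\beta^H<1-\zeta$. A policy that plays *alt* only along one fixed path of signals has regret at most $(1-\beta)\sum_{k\ge0}M^{-k}=\eta$ at every state. An SVP that overrides none of these policies must offer *alt* almost surely whenever all earlier actions were *alt*. Its value is then at most $\beta^H<1-\zeta$. $\square$

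**How large is the difference?** Take $\zeta=0.05$, the margin Tang et al. use to illustrate sepsis treatment, and $\eta=0.005$. On an eleven-step chain, every stationary $\zeta$-optimal SVP overrides some $\eta$-optimal clinician in every episode. In contrast, $\delta_0\approx10^{-4}$. If optimal values vary by at most a factor of $100$, the ratchet SVP overrides any such clinician with probability below $6\times10^{-4}$, at any horizon.

## 5. Conclusion

We determined, up to a constant factor, how often a near-optimal SVP must override a near-optimal clinician. Thresholding $Q^*$ attains the optimal rate, provided that the threshold moves with the trajectory. The construction needs no fixed-point computation beyond $Q^*$ and no acyclicity assumption.

Our results are theoretical, and we have not evaluated the algorithm on clinical data. They also assume that the clinician's private information affects her choices but not the transition law. Two questions remain open: the exact minimax constant, and whether one SVP can attain the optimal rate for all $\eta$ simultaneously.

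## Appendix A. Proof of the Lower Bound (Theorem 3)

We construct a clinician who plays *alt* for a random number of steps, waits for the value at stake to fall, and repeats. Each round causes an override with probability at least a constant times $\delta_0$, and there is room for order $\Lambda$ rounds.

Put $\theta=1-\zeta$. The assumptions give $p\ge2$, $\theta\ge1/2$ and $\theta^p\ge\delta_0/e$. Choose a rational $\kappa\in(0,1/(200p)]$, and set
$$\beta=\frac1{1+\kappa/p},\qquad \ell=\log(1/\beta).$$
The inequalities $u-u^2/2\le\log(1+u)\le u$ give
$$\frac{\kappa}{2p}\le\ell\le\frac\kappa p\le\frac1{800},\qquad \kappa\le p\ell+\kappa^2.\tag{6}$$
Since $\eta\beta\kappa=(1-\eta)(1-\beta)$, we also have
$$1-\beta+\eta\beta(1-\kappa)=\eta.\tag{7}$$
Let $n$ be the least integer with $\beta^n\le1/4$. Then $n\ell<\log4+\ell<1.39$.

If $\Lambda<1.5$, we use Hazard with $T=n$. Otherwise we use Forfeit with $T=\lfloor\Lambda/\ell\rfloor\ge n$. In both cases the spread is at most $\Lambda$.

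### A.1 The Clinician

For $j\ge0$, let
$$\rho_j=\tfrac12(1-\kappa)^j,\qquad \lambda_j=\kappa(1+2\rho_j),$$
and let $d_j$ be the least integer with $\beta^{d_j}\le\rho_j$.

A round begins with a run of *alt* actions, indexed by $j=0,1,\dots$. After the action with index $j$, the clinician ends the run with probability $\lambda_j$. In Forfeit, she then plays *best* for $d_j$ steps and starts a new round. In Hazard, she plays *best* for the rest of the episode. The first round starts at time $0$.

We implement her coins using the signals. Let $M$ be a common denominator of $\lambda_0,\dots,\lambda_T$. Given a key $(c_0,\dots,c_{T-1})\in\{0,\dots,M-1\}^T$, put $u_t=(\xi_t+c_t)\bmod M$. After an action of index $j$ at time $t$, she ends the run exactly when $u_t<M\lambda_j$.

For each fixed key, this is a deterministic stationary policy, and the $u_t$ are independent and uniform. For a uniformly random key, the sequence $(u_t)$ is also independent of $(\xi_t)$.

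Let $J$ be the length of a run and $L=J+d_{J-1}$ the length of a round in Forfeit. To define these without truncation, continue the rounds beyond the end of the episode using fresh coins.

**Lemma 2.**

(a) *For every key, the policy is $\eta$-optimal.*

(b) *For $0\le k<n$, we have $\Pr(J>k)\ge\beta^{pk}/3$.*

(c) *We have $\ell\,\mathbb EL\le2.2$.*

*Proof.* (a) In Forfeit, we prove $Y_t\le\eta\beta^t$ by backward induction from $Y_T=0$. Playing *best* incurs no gap, so with $d$ such steps remaining we have $Y_t\le\eta\beta^{t+d}$. At an *alt* action of index $j$, Eqn. (1) therefore gives
$$Y_t\le(1-\beta)\beta^t+\eta\beta^{t+1}\big(1-\lambda_j(1-\rho_j)\big).$$
Since $\rho_j\le1/2$, we have $\lambda_j(1-\rho_j)=\kappa(1+\rho_j-2\rho_j^2)\ge\kappa$. Eqn. (7) completes the induction.

In Hazard, the regret is zero after the run. During the run, the same induction gives $Y_t\le1-\beta+\eta\beta(1-\lambda_j)\le\eta$.

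(b) We have $\lambda_j\le2\kappa\le1/2$ and $\sum_j2\kappa\rho_j=1$. Using $-\log(1-\lambda_j)\le\lambda_j+\lambda_j^2$ and (6),
$$-\log\Pr(J>k)\le\kappa k+1+4\kappa^2k\le p\ell k+1+5\kappa^2k.$$
Here $k<1.39/\ell\le2.78p/\kappa$, so $5\kappa^2k\le0.07$. Finally, $e^{-1.07}>1/3$.

(c) Since $\lambda_j\ge\kappa$, we have $\mathbb EJ\le1/\kappa$. Also $\ell d_j\le\log2+j\kappa/(1-\kappa)+\ell$. Hence
$$\ell\,\mathbb EL\le1/p+\log2+1+\ell\le2.2.\qquad\square$$

### A.2 One Round

Fix any $\zeta$-optimal SVP $\pi$, possibly randomized, and draw the key uniformly.

**Lemma 3.** *In Forfeit, suppose a round starts at a time $t\le T-n$ with no earlier override. Given $h_t$ and $u_0,\dots,u_{t-1}$, an override occurs in this round with probability at least $\theta^p/3$. In Hazard, an override occurs with probability at least $\theta^{p+1}/3$.*

*Proof.* Starting from $h_t$, consider a test clinician who plays *alt* until it is not offered or she has played it $n$ times, and then follows $\pi$ arbitrarily. Let $N\in\{0,\dots,n\}$ be the length of this initial run. In Hazard, take $t=0$ and define $N$ by simulating the run with early termination suppressed.

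Her expected remaining return is at most $\beta^t\,\mathbb E\beta^N$ in Forfeit, and at most $\mathbb E\beta^N$ in Hazard. In both cases, $\zeta$-optimality implies
$$\mathbb E\beta^N\ge\theta.$$

For $q\ge2$, let $f(y)=\theta^q+q\theta^{q-1}(y-\theta)$ be the tangent to $y^q$ at $\theta$. It is increasing and lies below $y^q$. Since $\beta^n\le\theta/2$, we have $f(\beta^n)\le\theta^q(1-q/2)\le0$. Therefore
$$\mathbb E\big[\beta^{qN}\mathbf 1\{N<n\}\big]\ge\mathbb Ef(\beta^N)\ge\theta^q.\tag{8}$$

Couple the actual clinician with the test clinician, using the same signals and the same random draws of $\pi$. The run length $J$ depends only on $u_t,u_{t+1},\dots$ and the fresh coins, so it is independent of $N$.

In Forfeit, if $N<n$ and $J>N$, the two histories agree until time $t+N$. The actual clinician then chooses *alt*, which is not offered. Lemma 2(b) and (8) with $q=p$ give the first claim.

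In Hazard, the episode must also survive the first $N$ actions, which contributes a factor $\beta^N$. Apply (8) with $q=p+1$. $\square$

### A.3 Combining the Rounds

Let $P$ be the override probability, averaged over the key. We show that $P\ge x/(45+x)$.

*Case $\Lambda<1.5$.* Lemma 3 gives $P\ge\theta^{p+1}/3\ge\delta_0/(6e)\ge x/45$.

*Case $1.5\le\Lambda<3$.* The first round alone gives $P\ge\delta_0/(3e)\ge x/45$.

*Case $\Lambda\ge3$.* Let $K$ be the number of rounds that start by time $T-n$ with no earlier override. The events "the first override occurs in round $i$" are disjoint, so Lemma 3 gives
$$P\ge\frac{\delta_0}{3e}\sum_{i\ge1}\Pr(K\ge i)=\frac{\delta_0}{3e}\,\mathbb EK.$$

Let $L_i$ be the length of round $i$. The event $\{K\ge i\}$ is determined when that round starts, and is independent of $L_i$. Hence
$$\mathbb E\sum_{i\le K}L_i=\mathbb EK\cdot\mathbb EL.$$
If no override occurs, this sum is at least $T-n+1$, and
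$$\ell(T-n+1)\ge\Lambda-1.39\ge0.4(1+\Lambda).$$
Lemma 2(c) now gives $2.2\,\mathbb EK\ge0.4(1+\Lambda)(1-P)$. Therefore
$$P\ge\frac{x(1-P)}{16.5\,e}\ge\frac{x(1-P)}{45},$$
which rearranges to $P\ge x/(45+x)$.

In every case, some fixed key has override probability at least the average $P$. By Lemma 2(a), it defines the required $\eta$-optimal policy. $\square$

## Appendix B. Running the Algorithm with Learned Values

Let $D$ satisfy $\mathbb E_t\sum_{k\ge t}V_k\le DV_t$ for every clinician. Non-negative rewards give $\mathbb E_tV_{t+k}\le\min\{1,\gamma^ke^\Lambda\}V_t$. We may therefore take $D=H$, or $D=1+(1+\Lambda)/(1-\gamma)$ when $\gamma<1$.

**Proposition 2.** *Suppose $|\hat Q(s,a)-Q^*(s,a)|\le\varepsilon V^*(s)$ for all $s,a$, and that $\varepsilon':=(2D+1)\varepsilon<\eta$. Run Algorithm 1 with $\hat Q$ and $\hat V=\max_a\hat Q$. The resulting SVP is $(\zeta+\varepsilon')$-optimal. It overrides any $(\eta-\varepsilon')$-optimal clinician with probability at most*
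$$\delta_0\min\Big\{H,\ 1+\Lambda+\log\frac{1+\varepsilon}{1-\varepsilon}\Big\}.$$

*Proof.* We have $r_t+\mathbb E_t\hat V_{t+1}\ge\hat Q_t-2\varepsilon V_t$. The curves are non-decreasing and 1-Lipschitz, so (3) becomes
$$r_t+\mathbb E_tw_{t+1}\ge w_t-2\varepsilon V_t.$$
Summing shows that the expected remaining return is at least
$$(1-\zeta)\hat V_t-2\varepsilon DV_t\ge(1-\zeta-\varepsilon')V_t.$$

For the override bound, put $\hat\Delta_t=\hat V_t-\hat Q_t$ and $\hat Y_t=\mathbb E_t\sum_{k\ge t}\hat\Delta_k$. Since $0\le\hat\Delta_t\le\Delta_t+2\varepsilon V_t$,
$$\hat Y_t\le(\eta-\varepsilon'+2\varepsilon D)V_t=(\eta-\varepsilon)V_t\le\eta\hat V_t.$$
The proof of Theorem 2 needs only this bound and the recursion $\hat Y_t=\hat\Delta_t+\mathbb E_t\hat Y_{t+1}$. It therefore applies with the spread of $\hat V$, which is at most $\Lambda+\log\frac{1+\varepsilon}{1-\varepsilon}$. $\square$
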